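# Optimal Continuous Symmetry Breaking Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can produce an output less symmetric than its input if it also receives an object drawn from a symmetry breaking set (SBS). Xie and Smidt proved that an SBS chosen from the input and output symmetries alone can be ideal, with one object per output, exactly when a certain normal subgroup has a complement. Later work avoids this condition by letting the set depend on the whole input, but gives no continuity guarantee. We determine what such dependence can achieve when it is continuous. For inputs with at least three channels, the complement condition remains necessary and sufficient, and the optimal degeneracy among sets of constant size is given by an exact formula. When the size may vary, the optimal degeneracy is either bounded or linear in the number of channels, and one subgroup inclusion decides which. The lower bounds hold for every choice of symmetry breaking objects. We also find the optimal degeneracy of symmetry-only SBSs for every pair of closed subgroups of $O(3)$, and identify the space group transitions with linear growth.

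## 1 Introduction

Equivariant neural networks build the symmetry of a problem into the model. As a result, every symmetry of an input is inherited by the output (Smidt et al., 2021). This is an obstacle in spontaneous symmetry breaking, where a symmetric input has several equally valid outputs of lower symmetry.

Xie and Smidt (2024) address this by sampling an additional input from a symmetry breaking set (SBS). The cost of an SBS is its degeneracy, the number of objects the network must learn to send to the same output. Their main theorem says that degeneracy 1 is possible exactly when a normal subgroup has a complement. It assumes that the SBS depends only on the input and output symmetries.

Lawrence et al. (2025) drop this assumption. Using a canonicalization of the input, they obtain a fully symmetry breaking set of ideal size whether or not a complement exists. This suggests that the complement condition comes only from ignoring the input. However, their canonicalization need only be measurable, and continuous canonicalizations often do not exist (Dym et al., 2024).

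In this work, we allow the SBS to depend on the input in any continuous way, and we let its objects lie in any Hausdorff space. Our main results are the following.

1. **Complements are still necessary.** With three or more input channels, an ideal continuous SBS exists exactly when the complement does. More generally, no continuous SBS of constant size beats the best symmetry-only SBS.
2. **The general cost is bounded or linear.** If the size may vary, the optimal degeneracy for $m$ channels is either $O(1)$ or $\Theta(m)$. For fully breaking $C_n\le SO(2)$, it lies between $(1-1/p)m$ and $m$ for each prime $p\mid n$.
3. **The main physical cases are classified.** In $O(3)$, every pair of input and output symmetries has an ideal SBS, apart from an explicit list with linear growth. For crystals, growth is linear exactly when a lattice translation along a polar direction is broken.

Our continuous results assume that each input has finitely many symmetrically related outputs. Appendix C discusses this and other limitations.

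Section 2 states the problem. Section 3 treats sets of constant size, and Section 4 gives the main theorem. Section 5 applies it to point groups and space groups. Section 6 compares our results with earlier work.

**Notation and background:** Symbols are listed in Appendix A, and the standard topological facts we use are stated in Appendix B. All proofs are in Appendices D and E.

## 2 Continuous symmetry breaking problem

Let $G$ be a Lie group or a discrete group. Let $S\le G$ be the symmetry of the input, and let $K\le S$ be the part of it kept by one output. The symmetrically related outputs then form a copy of $S/K$. Full symmetry breaking is the case $K=\mathbf 1$.

### 2.1 Fixed SBSs

We first recall the framework of Xie and Smidt (2024). Write $\mathrm{Cl}_S(K)$ for the set of $S$-conjugates of $K$. The generalized normalizer is
$$N=N_G(S,K)=\{g\in N_G(S): gKg^{-1}\in \mathrm{Cl}_S(K)\}.$$
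It follows from the definition that $S$ is normal in $N$ and that $N=S\cdot N_N(K)$.

**Definition 2.1 (SBS and degeneracy).** An SBS is a nonempty $S$-set $P$ in which each $\mathrm{Stab}_S(p)$ lies in some member of $\mathrm{Cl}_S(K)$. Equivalently, there is an $S$-equivariant map $P\to S/K$. The degeneracy $\mathrm{Deg}(P)$ is the least fibre size of such a map. We call $P$ ideal if $\mathrm{Deg}(P)=1$.

When $[S:K]$ is finite, $\mathrm{Deg}(P)=|P|/[S:K]$. An SBS can be chosen equivariantly from $(S,\mathrm{Cl}_S(K))$ alone exactly when its $S$-action extends to $N$. We call an SBS with such an $N$-action *fixed*, and write $\delta$ for the least degeneracy of a fixed SBS.

**Theorem 2.2 (Xie and Smidt, 2024, Theorems 3.3 and 4.5).** *We have $\delta=1$ if and only if $N_S(K)/K$ has a complement in $N_N(K)/K$.*

We call this the *complement condition*. For $K=\mathbf 1$, it asks for a complement of $S$ in $N_G(S)$.

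### 2.2 Continuous SBSs

Now let $X$ be a topological space of inputs with symmetry $S$. Thus $N$ acts continuously on $X$, and $S$ acts trivially.

**Definition 2.3 (Continuous SBS).** A continuous SBS over $X$ consists of a Hausdorff space $\mathbf P$ with a continuous $N$-action and a finite SBS $P(x)\subseteq\mathbf P$ for each $x\in X$, such that:

1. $P(gx)=gP(x)$ for all $g\in N$;
2. $\{x:P(x)\cap O\neq\emptyset\}$ is open for every open $O\subseteq \mathbf P$.

Its degeneracy is $\sup_x\mathrm{Deg}(P(x))$. It has *constant size* if $|P(x)|$ does not depend on $x$.

Condition 1 is what $G$-equivariance requires once $(S,\mathrm{Cl}_S(K))$ is fixed. Condition 2 is lower semicontinuity: an object available at $x$ is approximately available near $x$.

Condition 2 is weak, so lower bounds under it apply widely. If $\mathbf P$ is a metric space, it holds for sets that vary continuously in the Hausdorff distance. It also holds for the supports of a weakly continuous family of finitely supported distributions $\mu_x$, because $x\mapsto\mu_x(O)$ is lower semicontinuous.

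**Problem:** How small can the degeneracy of a continuous SBS be?

### 2.3 Examples

#### 2.3.1 A pattern on a ring

Let $G=SO(2)$, viewed as the unit complex numbers, and let $S=C_n$ with $n\ge2$ and $K=\mathbf 1$. A wave with $n$ crests on a ring is described by a number $z\ne0$, which transforms as $t\cdot z=t^nz$. The crests
$$P(z)=\{u:u^n=z/|z|\}$$
form an ideal continuous SBS, even though no finite fixed SBS exists.

With $m$ channels, the input is a nonzero $z\in\mathbb C^m$. Any one channel may vanish, so we cannot rely on its crests alone. Taking the crests of all nonzero channels gives a continuous SBS of degeneracy $m$. This is the idea behind the weighted $SO(2)$ frame of Dym et al. (2024). We will see that no choice of objects does much better.

#### 2.3.2 A square root

Let $G=\{\pm1,\pm i\}$, $S=\{\pm1\}$ and $K=\mathbf 1$. Here $S$ has no complement. Suppose each channel is a real number on which $i$ acts by $-1$. With two channels, $X=\mathbb R^2\setminus\{0\}=\mathbb C\setminus\{0\}$. Then $P(x)=\{\pm\sqrt x\}$ is an ideal continuous SBS, where $G$ acts on the objects by multiplication. We will see that this is impossible with three channels.

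## 3 Sets of constant size

### 3.1 Optimal fixed SBSs

We begin with the value that an input-dependent SBS has to beat. The following formula is elementary. It shows that the upper bound in Corollary 4.7 of Xie and Smidt (2024) is attained when optimized.

**Proposition 3.1.** *For any groups $K\le S\le G$,*
$$\delta=\min\{[K:H\cap S]\cdot[N:SH]\;:\;H\le N,\ H\cap S\le K\}.$$
*If $H$ attains the minimum, then $N/H$ is an optimal fixed SBS.*

See Appendix D.1 for a proof. The first factor measures how much extra symmetry is broken. The second counts the $S$-orbits.

### 3.2 Input dependence does not help

**Theorem 3.2.** *Suppose $[S:K]$ is finite and $X$ is nonempty, simply connected and locally path connected. A continuous SBS of constant size over $X$ exists if and only if $\delta$ is finite. In that case the least possible degeneracy is $\delta$.*

*In particular, an ideal continuous SBS over $X$ exists if and only if the complement condition holds.*

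The proof is in Appendix D.2. When $X$ is a point, we are back in the setting of Theorem 2.2.

The intuition is that objects can be followed along a path of inputs. Given $g\in N$, we apply $g$ to an object at $x$ and follow the result from $gx$ back to $x$. Simple connectivity makes the outcome independent of the path. This defines an action of $N$ on $P(x)$, which turns $P(x)$ into a fixed SBS.

## 4 Sets of varying size

If the size may vary, objects can merge or fade out, and we can no longer follow them along paths. The ring example shows that this can turn infinite degeneracy into finite degeneracy. We now measure how much is gained.

### 4.1 Inputs with several channels

Let $G$ be a Lie group and let $K\le S$ be closed subgroups with $[S:K]$ finite. Then $N$ is a finite union of cosets of $N_G(S)\cap N_G(K)$, so it is closed. Write $N^\circ$ for its identity component. We assume that $N/S$ is compact. This holds whenever $G$ is compact, and also for space groups in the Euclidean group.

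Take a linear representation of $G$ containing a vector $v$ with $\mathrm{Stab}_G(v)=S$. Let $U\ni v$ be a finite-dimensional $N$-invariant real subspace of $S$-fixed vectors, on which $N$ acts continuously. A typical example is the space of $S$-symmetric fields below a frequency cutoff. The inputs with $m$ channels are
$$X_m=\{x\in U^m:\mathrm{Stab}_G(x)=S\}.$$

**Definition 4.1 (Optimal continuous degeneracy).** Let $\Delta(m)$ be the least degeneracy of a continuous SBS over $X_m$. The minimum is taken over all object spaces $\mathbf P$, which may depend on $m$.

### 4.2 Bounded and linear degeneracy

**Theorem 4.2 (Main theorem).** *In the setting of Section 4.1, let $m\ge3$.*

*(a) We have $\Delta(m)=1$ if and only if $N_S(K)/K$ has a complement in $N_N(K)/K$.*

*(b) If $S\cap N^\circ\le K$, then the least degeneracy of a continuous SBS of constant size over $X_m$ is exactly $\delta$, and*
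$$\Delta(m)\le\delta\le[N:SN^\circ]<\infty .$$

*(c) If $S\cap N^\circ\not\le K$, then there is no continuous SBS of constant size over $X_m$, and*
$$\frac{m+1}{[S:K]}\le\Delta(m)\le m\dim U+1 .$$

See Appendix D.4 for a proof. The example in Section 2.3.2 shows that the hypothesis $m\ge3$ cannot be weakened.

The main work is the lower bound in (c). If a broken symmetry lies in $N^\circ$, then some broken symmetry lies on a one-parameter subgroup of $N$. This reduces the problem to the circle group $\mathbb T=U(1)$, for which we prove the following.

**Theorem 4.3.** *Let $m,k\ge1$ and $\nu\ge2$. Let $\mathbb T$ act on the unit sphere $\Sigma\subset\mathbb C^m$ by $t\cdot z=t^\nu z$. Let $Y$ be a Hausdorff space with a continuous $\mathbb T$-action under which $C_\nu$ acts freely. Suppose $z\mapsto R(z)\subseteq Y$ is equivariant and lower semicontinuous, with $1\le|R(z)|\le k\nu$ for all $z\in\Sigma$. Then*
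$$\nu^m \ \text{ divides }\ k!\,\nu^k .$$

The proof is in Appendix D.3. We attach to $\Sigma$ a cohomology group that is cyclic of order $\nu^m$. We then split $\Sigma$ according to the number $j$ of $C_\nu$-orbits in $R(z)$, and show that the contribution of the $j$th piece is annihilated by $j\nu$.

For the ring example, this gives nearly matching constants.

**Corollary 4.4.** *In the setting of Section 2.3.1, for every $m\ge1$ and every prime $p\mid n$,*
$$(1-1/p)\,m<\Delta(m)\le m .$$
*In particular, $\Delta(m)=m$ if $n$ has a prime factor $p\ge m$.*

See Appendix D.5 for a proof.

## 5 Point groups and space groups

### 5.1 Subgroups of $O(3)$

Xie and Smidt (2024) tabulate the complements for finite $S\le O(3)$ and $K=\mathbf 1$. For other $K$, they give an algorithm to be run on each pair. The following theorem settles all pairs. We use Schönflies notation.

**Theorem 5.1.** *Let $K\le S$ be closed subgroups of $G=O(3)$. Then $\delta=1$, unless $S$ is one of $C_n$, $S_{2n}$, $C_{nh}$ with $2\le n<\infty$ and $K$ omits a rotation of $S$. In those cases $\delta$ is infinite and $\Delta(m)=\Theta(m)$.*

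The proof in Appendix E constructs the stabilizer of an ideal symmetry breaking object whenever one exists.

**Remark 5.2.** Xie and Smidt give a finite group in which breaking more symmetry than necessary yields a smaller SBS. An ideal SBS breaks no extra symmetry. So in $O(3)$, whenever $\delta$ is finite, breaking extra symmetry never helps.

### 5.2 Space groups

Call a vector *polar* for a space group if it is fixed by the whole point group.

**Corollary 5.3.** *Let $G$ be the Euclidean group of $\mathbb R^d$, let $S$ be a space group, and let $K\le S$ have finite index. If $K$ contains every translation in $S$ by a polar vector, then $\delta$ is finite and $\Delta(m)$ is bounded. Otherwise $\delta$ is infinite and $\Delta(m)=\Theta(m)$.*

See Appendix D.6 for a proof. For example, every finite-index transition out of cubic BaTiO$_3$, with symmetry $Pm\bar3m$, has bounded degeneracy. A transition out of its $P4mm$ phase that doubles the cell along the fourfold axis has linear degeneracy.

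## 6 Relation to other works

### 6.1 Symmetry breaking

The closest work is Xie and Smidt (2024). The notions of SBS, degeneracy and generalized normalizer are theirs, as is the complement condition. They also observe that fixed SBSs for $C_n\le SO(2)$ have infinite degeneracy. Theorem 4.2 removes their restriction to fixed sets and quantifies the cost when the condition fails.

Lawrence et al. (2025) represent equivariant distributions using input-dependent sets of minimal size. This is consistent with our results, since they require only measurability. Theorem 4.2 shows that, without a complement, no change of canonicalization or of object space makes such sets continuous on $X_m$ for $m\ge3$.

More recently, Goel et al. (2026) use a symmetry breaking input to obtain equivariance under a chosen subgroup, and Lin et al. (2026) study which stabilizers a feature space can realize. These concern the symmetry of individual objects, whereas we count the objects needed.

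### 6.2 Frames and sectional category

Dym et al. (2024) use homotopy and homology to rule out continuous canonicalizations. They also prove lower bounds for continuous frames and introduce weighted frames. Our distinction between constant and varying size parallels theirs between unweighted and weighted frames. Their bounds do not imply ours, because a frame takes values in $G$, while a symmetry breaking object may have a large stabilizer. For instance, when $S=\mathbf 1$ a single invariant object is an ideal SBS, even if no continuous canonicalization exists.

Our use of joins as test spaces, and the dimension argument for the upper bound in Theorem 4.2(c), are classical (Milnor, 1956; Schwarz, 1966). Minimizing the support of a continuous family of measures is the subject of analog or distributional sectional category (Knudsen and Weinberger, 2024; Dranishnikov and Jauhari, 2024). Daundkar and García-Calcines (2026) bound this invariant below by a rational cup length. The obstruction in Theorem 4.3 is torsion, so we use the classical transfer with integer coefficients instead.

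## 7 Conclusion

The complement condition governs ideal symmetry breaking even when the SBS sees the whole input, provided it varies continuously and the input has at least three channels. In the same setting, fixed sets are optimal among all sets of constant size. Varying the size always makes the degeneracy finite. However, the degeneracy grows linearly with the number of channels whenever a broken symmetry lies in the identity component of the generalized normalizer.

Two questions remain. One is the exact value of $\Delta(m)$ when $2<\delta<\infty$. The other is the sharp constant in Corollary 4.4.

## A Notation and commonly used symbols

| Symbol | Meaning |
|---|---|
| $S$, $K$ | Input symmetry, and the part kept by an output |
| $N_A(B)$ | Normalizer of $B$ in $A$ |
| $N$, $N^\circ$ | $N_G(S,K)$ and its identity component |
| $\delta$ | Least degeneracy of a fixed SBS |
| $\Delta(m)$ | Least degeneracy of a continuous SBS over $X_m$ |
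| $\mathbb T$, $C_\nu$ | Circle group and its subgroup of order $\nu$ |
| $v_p(a)$ | Exponent of the prime $p$ in the integer $a$ |
| $H^q_c$ | Sheaf cohomology with compact supports and integer coefficients |

## B Topological background

In facts B1–B3, all spaces are locally compact and Hausdorff. See Bredon (1997) for these three facts.

**B1 (Exact sequence).** If $A'\subseteq A$ is closed, then $H^q_c(A\setminus A')\to H^q_c(A)\to H^q_c(A')$ is part of a long exact sequence.

**B2 (Transfer).** Let $f:A\to B$ be a $j$-sheeted covering, or the orbit map of a group of order $j$ whose action need not be free. Then there is a homomorphism $\tau:H^q_c(A)\to H^q_c(B)$ such that $\tau f^*$ is multiplication by $j$.

**B3 (Vector bundles).** The total space of a real vector bundle of rank $r$ has $H^q_c=0$ for $q<r$.

**B4 (Free actions).** A free action of a compact Lie group on a completely regular space is a locally trivial principal bundle. For a smooth action of a compact Lie group, the points with trivial stabilizer form an open set whose quotient is a smooth manifold (Bredon, 1972).

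**B5 (Joins).** The join of three or more nonempty spaces is simply connected (Milnor, 1956).

**B6 (Gysin sequence).** Let $E\to B$ be the sphere bundle of a complex vector bundle of rank $m$ over a compact manifold. Then
$$H^0(B)\to H^{2m}(B)\to H^{2m}(E)\to H^1(B)$$
is exact, and the first map is multiplication by the top Chern class (Milnor and Stasheff, 1974).

## C Limitations

Our lower bounds concern the worst input in $X_m$. If the data lie in a smaller region, such as one where a chosen channel never vanishes, a smaller SBS may exist there. We impose continuity only among inputs with the same symmetry. This strengthens the lower bounds, but our constructions make no continuity claim where the symmetry changes.

The continuous results assume that $[S:K]$ is finite. Proposition 3.1 and the values of $\delta$ in Theorem 5.1 do not need this assumption. Finally, when $2<\delta<\infty$ and the size may vary, we prove only that $2\le\Delta(m)\le\delta$ for $m\ge3$.

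## D Proofs

### D.1 Proof of Proposition 3.1

Let $H\le N$ satisfy $H\cap S\le K$. Since $S$ is normal in $N$, the set $N/H$ has $[N:SH]$ orbits under $S$. Since $N=S\cdot N_N(K)$, each orbit contains a point $gH$ with $g$ normalizing $K$. Choose one such point in each orbit.

The stabilizer of $gH$ in $S$ is $g(H\cap S)g^{-1}$, a subgroup of $K$ of index $[K:H\cap S]$. So $sgH\mapsto sK$ defines an $S$-equivariant map $N/H\to S/K$. Its fibres have size $[K:H\cap S]\cdot[N:SH]$.

Conversely, let $P$ be a fixed SBS and let $\varphi:P\to S/K$ be $S$-equivariant. Let $F$ be the fibre over the coset $K$. Every $p\in F$ has $\mathrm{Stab}_S(p)\le K$. Choose $p\in F$ minimizing $[K:\mathrm{Stab}_S(p)]$, and put $H=\mathrm{Stab}_N(p)$. The set $Np$ consists of $[N:SH]$ orbits under $S$. Each meets $F$ in a $K$-orbit, whose size is at least $[K:H\cap S]$ by the choice of $p$. Hence $|F|\ge[K:H\cap S]\cdot[N:SH]$. ∎

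### D.2 Proof of Theorem 3.2

**Lemma D.1.** *Let $R$ be a lower semicontinuous map from a space $Z$ to the finite subsets of a Hausdorff space $Y$. Then each set $\{z:|R(z)|\le\ell\}$ is closed. If $|R(z)|=\ell$ for all $z$, then the graph $\{(z,y):y\in R(z)\}$ is an $\ell$-sheeted covering of $Z$.*

*Proof.* Fix $z_0$ and choose disjoint open neighbourhoods $O_i$ of the points of $R(z_0)$. On an open neighbourhood $V$ of $z_0$, the set $R(z)$ meets every $O_i$. So $|R(z)|\ge|R(z_0)|$ on $V$, which proves the first claim.

Suppose the size is constant. Then for $z\in V$, the set $R(z)$ consists of exactly one point $r_i(z)$ in each $O_i$. For open $O\subseteq O_i$, the set $r_i^{-1}(O)=\{z\in V:R(z)\cap O\ne\emptyset\}$ is open, so $r_i$ is continuous. Over $V$, the graph of $R$ is the disjoint union of the graphs of the $r_i$, and each of these is open in it. ∎

**Lemma D.2.** *The identity component of a Lie group acts trivially on every finite set on which the group acts.*

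*Proof.* Suppose the set has $\ell$ elements. Then $\exp(\xi)=\exp(\xi/\ell!)^{\ell!}$ acts trivially for each $\xi$ in the Lie algebra. These elements generate the identity component. ∎

*Proof of Theorem 3.2.* Suppose $\delta$ is finite. An optimal fixed SBS is then finite. Give it the discrete topology. The action of $N$ is continuous, by Lemma D.2 in the Lie case. Assigning this set to every input gives a continuous SBS of constant size and degeneracy $\delta$.

Conversely, let $P$ be a continuous SBS of constant size. By Lemma D.1, its graph $E$ is a covering of $X$. The hypotheses on $X$ make this covering trivial. Let $\Omega$ be the set of connected components of $E$. The group $N$ acts on $E$ by the homeomorphisms $(x,p)\mapsto(gx,gp)$, so it acts on $\Omega$.

Fix $x\in X$ and send $p\in P(x)$ to the component containing $(x,p)$. This is a bijection $P(x)\to\Omega$ because the covering is trivial. It is $S$-equivariant because $S$ fixes $x$. Hence $\Omega$ is a fixed SBS, and $\delta\le\mathrm{Deg}(\Omega)=\mathrm{Deg}(P(x))$.

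An ideal continuous SBS has constant size $[S:K]$. The last assertion therefore follows from Theorem 2.2. ∎

### D.3 Proof of Theorem 4.3

Let $\mathbb T$ act on $\mathbb C^{m+1}$ by ordinary scalar multiplication. For a locally compact Hausdorff $\mathbb T$-space $Z$, put
$$\mathcal M(Z)=(Z\times\mathbb C^{m+1})/\mathbb T,\qquad h(Z)=H_c^{2m+1}(\mathcal M(Z)).$$

**Step 1: $h(\Sigma)\cong\mathbb Z/\nu^m$.** Let $\mathbb B$ be the closed unit ball of $\mathbb C^{m+1}$. Define the compact spaces
$$\overline{\mathcal M}=(\Sigma\times\mathbb B)/\mathbb T,\qquad E=(\Sigma\times\partial\mathbb B)/\mathbb T .$$
Then $\mathcal M(\Sigma)\cong\overline{\mathcal M}\setminus E$. Shrinking the ball gives a deformation retraction of $\overline{\mathcal M}$ onto $\Sigma/\mathbb T=\mathbb{CP}^{m-1}$. So $H^{2m}(\overline{\mathcal M})=H^{2m+1}(\overline{\mathcal M})=0$, and B1 gives $h(\Sigma)\cong H^{2m}(E)$.

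Now project $E$ to $\partial\mathbb B/\mathbb T=\mathbb{CP}^m$. This exhibits $E$ as the sphere bundle of $(\lambda^{\otimes\nu})^{\oplus m}$, where $\lambda$ is the line bundle associated with the Hopf fibration. The class $y=c_1(\lambda)$ generates the cohomology ring of $\mathbb{CP}^m$, and the top Chern class of the sum is $\nu^my^m$. By B6,
$$H^{2m}(E)\cong\mathbb Zy^m/\mathbb Z\nu^my^m\cong\mathbb Z/\nu^m .$$

**Step 2: splitting by size.** The group $C_\nu$ fixes each $z\in\Sigma$, so it acts freely on $R(z)$. Hence $\nu$ divides $|R(z)|$. By Lemma D.1, the invariant sets
$$\Sigma_j=\{z:|R(z)|\le j\nu\}$$
are closed. They satisfy $\emptyset=\Sigma_0\subseteq\dots\subseteq\Sigma_k=\Sigma$. Put $Z_j=\Sigma_j\setminus\Sigma_{j-1}$, which is locally compact.

**Step 3: $j\nu$ annihilates $h(Z_j)$.** Let $\Gamma$ be the graph of $R$ over $Z_j$. By Lemma D.1, it is a $j\nu$-sheeted covering of $Z_j$, so it is locally compact and Hausdorff.

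The action of $\mathbb T$ on $\Gamma$ is free. Indeed, an element fixing $z$ lies in $C_\nu$, and $C_\nu$ acts freely on $Y$. By B4, $\mathcal M(\Gamma)$ is a vector bundle of real rank $2m+2$ over $\Gamma/\mathbb T$. So $h(\Gamma)=0$ by B3.

Consider the maps
$$\mathcal M(\Gamma)\longrightarrow\mathcal M(\Gamma/C_\nu)\longrightarrow\mathcal M(Z_j).$$
The first is the orbit map for $C_\nu$ acting on the factor $\Gamma$ alone. This action is well defined because $\mathbb T$ is abelian. By B2, $\nu$ annihilates $h(\Gamma/C_\nu)$.

We claim that the second map is a $j$-sheeted covering. The map $\Gamma/C_\nu\to Z_j$ is a $j$-sheeted covering and is equivariant under $\mathbb T/C_\nu$. This group acts freely on $Z_j$, so $Z_j$ is covered by invariant open sets of the form $(\mathbb T/C_\nu)\times A$. The preimage of such a set in $\Gamma/C_\nu$ is $(\mathbb T/C_\nu)\times A'$, where $A'\to A$ is the restricted covering. Over this set, the second map is
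$$A'\times(\mathbb C^{m+1}/C_\nu)\longrightarrow A\times(\mathbb C^{m+1}/C_\nu).$$
This proves the claim. Applying B2 again shows that $j\nu$ annihilates $h(Z_j)$.

**Step 4: combining the pieces.** By B1, the sequence
$$h(Z_j)\to h(\Sigma_j)\to h(\Sigma_{j-1})$$
is exact. If $a$ annihilates the right group and $b$ annihilates the left group, then $ab$ annihilates the middle group. By induction, $\prod_{j=1}^k(j\nu)=k!\,\nu^k$ annihilates $h(\Sigma)$. Step 1 now gives $\nu^m\mid k!\,\nu^k$. ∎

We record a numerical consequence. Let $p$ be a prime dividing $\nu$. Then $(m-k)\,v_p(\nu)\le v_p(k!)$. Together with Legendre's formula, this gives
$$m-k\le v_p(k!)\le\frac{k-1}{p-1}.\tag{1}$$

### D.4 Proof of Theorem 4.2

**Lemma D.3.** *For groups as in Section 4.1, $\delta$ is finite if and only if $S\cap N^\circ\le K$. In that case $\delta\le[N:SN^\circ]<\infty$.*

*Proof.* Suppose $\delta$ is finite. Then there is a finite fixed SBS, and it contains a point $p$ with $\mathrm{Stab}_S(p)\le K$. By Lemma D.2, $N^\circ$ fixes $p$. So $S\cap N^\circ\le K$.

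Conversely, suppose $S\cap N^\circ\le K$ and take $H=KN^\circ$. Then $H\cap S=K(N^\circ\cap S)=K$. Proposition 3.1 gives $\delta\le[N:SN^\circ]$. This index is finite because $SN^\circ/S$ is open in the compact group $N/S$. ∎

Put $W=N/S$, which is a compact Lie group.

**Constant size, and parts (a) and (b).** Let $J$ be the join of $m$ copies of $W$, with $N$ acting by left multiplication on each copy. Since $W$ is a compact smooth manifold, $J$ is a finite polyhedron and hence locally path connected. It is simply connected by B5. Consider the continuous $N$-equivariant map
$$t_1w_1+\dots+t_mw_m\longmapsto(t_1w_1v,\dots,t_mw_mv).$$
At least one coordinate of the image is nonzero. Each nonzero coordinate has stabilizer $S$, because $N$ normalizes $S$. So the map takes values in $X_m$.

Composing with this map turns a continuous SBS of constant size over $X_m$ into one over $J$. By Theorem 3.2, $\delta$ is then finite and the degeneracy is at least $\delta$. Conversely, a finite $\delta$ is attained over $X_m$ by a constant assignment. With Theorem 2.2 and Lemma D.3, this proves (a), (b) and the first assertion of (c).

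**Upper bound in (c).** Let $U'\subseteq U^m$ be the set of points with trivial stabilizer in $W$. It contains $X_m$. By B4, $U'\to B=U'/W$ is a principal bundle over a smooth manifold of dimension $d\le m\dim U$.

Triangulate $B$. For $0\le i\le d$, let $B_i$ be the union of the open stars, in the barycentric subdivision, of the barycentres of the $i$-simplices. The sets $B_i$ cover $B$, and each is a disjoint union of contractible open sets. So the bundle has a continuous section $\sigma_i$ over $B_i$.

For $x$ whose class $[x]$ lies in $B_i$, define $w_i(x)\in W$ by $x=w_i(x)\,\sigma_i([x])$. The map $w_i$ is continuous and $N$-equivariant on an invariant open set. Let $P(x)\subseteq N/K$ be the preimage of $\{w_i(x):[x]\in B_i\}$ under $N/K\to N/S$.

Each fibre of $N/K\to N/S$ is an $S$-orbit, and the stabilizer of $gK$ is $gKg^{-1}\in\mathrm{Cl}_S(K)$. So $P(x)$ is an SBS of degeneracy at most $d+1$. The assignment is equivariant. It is lower semicontinuous because $N/K\to N/S$ is an open map and each $w_i$ is continuous on an open set.

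**Lower bound in (c).** We first find a one-parameter subgroup through a broken symmetry. Let $K_0$ be the intersection of the members of $\mathrm{Cl}_S(K)$. It is closed, normal in $N$, and of finite index in $S$. So $N/K_0$ is a compact Lie group.

Choose $s\in(S\cap N^\circ)\setminus K$. Its image lies in the identity component of $N/K_0$, where the exponential map is surjective. Lifting to the Lie algebra of $N$ gives a continuous homomorphism $\gamma:\mathbb R\to N$ with $\gamma(1)\in sK_0\subseteq S\setminus K$.

The subgroup $K$ is open in $S$, since it is closed and has finite index. So $\gamma(\mathbb R)\not\subseteq S$, for otherwise connectedness would give $\gamma(1)\in K$. Hence $\gamma^{-1}(S)$ is a nontrivial proper closed subgroup of $\mathbb R$. After rescaling $\gamma$, we have
$$\gamma^{-1}(S)=\mathbb Z,\qquad\gamma^{-1}(K)=\nu\mathbb Z,\qquad 2\le\nu<\infty .$$

Let $t\in\mathbb R$ act on the sphere $\Sigma\subset\mathbb C^m$ by multiplication by $e^{2\pi it}$. Define $x:\Sigma\to X_m$ by
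$$x(r_1e^{2\pi i\theta_1},\dots,r_me^{2\pi i\theta_m})=(r_1\gamma(\theta_1)v,\dots,r_m\gamma(\theta_m)v),\qquad r_j\ge0 .$$
This map is well defined and continuous, and $x(t\cdot z)=\gamma(t)x(z)$. Identify $\mathbb T$ with $\mathbb R/\nu\mathbb Z$ through $t\mapsto e^{2\pi it/\nu}$. Its action on $\Sigma$ is then the one in Theorem 4.3.

Now let $P$ be a continuous SBS over $X_m$ whose sets have at most $\ell$ elements. Put $L=\nu\cdot\ell!$. Since $\gamma(1)\in S$ permutes each of these sets, they all lie in
$$Y_0=\{p\in\mathbf P:\gamma(L)p=p\}.$$
The circle $\mathbb R/L\mathbb Z$ acts on $Y_0$. Let $Y_1$ consist of the points of $Y_0$ moved by $\gamma(a)$ for every integer $a$ not divisible by $\nu$. Only the residue of $a$ modulo $L$ matters, so $Y_1$ is open in $Y_0$. It is invariant because $\mathbb R$ is abelian.

Let $Y$ be the quotient of $Y_1$ by the finite group $\nu\mathbb Z/L\mathbb Z$. It is a Hausdorff space with a continuous $\mathbb T$-action. The subgroup $C_\nu=\mathbb Z/\nu\mathbb Z$ acts freely on $Y$. Indeed, if $\gamma(a)p=\gamma(\nu b)p$ for integers $a,b$ and $p\in Y_1$, then $\gamma(a-\nu b)$ fixes $p$, so $\nu\mid a$.

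Let $R(z)$ be the image of $P(x(z))\cap Y_1$ in $Y$. The map $R$ is equivariant, and it is lower semicontinuous because $Y_1$ is open in $Y_0$. The set $P(x(z))$ contains a point $p$ with $\mathrm{Stab}_S(p)\le K$. This point lies in $Y_1$ because $\gamma^{-1}(K)=\nu\mathbb Z$. So $R(z)$ is nonempty.

Finally, $|R(z)|$ is a multiple of $\nu$ and is at most $\ell$. So Theorem 4.3 applies with $k=\lfloor\ell/\nu\rfloor$. Inequality (1) gives $m-k\le k-1$, and therefore
$$m+1\le2k\le\nu k\le\ell .$$
Taking $P$ optimal and $\ell=[S:K]\,\Delta(m)$ completes the proof. ∎

### D.5 Proof of Corollary 4.4

Here $X_m=\mathbb C^m\setminus\{0\}$. The sets
$$P(z)=\{u\in\mathbb T: u^n=z_i/|z_i|\text{ for some }i\text{ with }z_i\ne0\}$$
are equivariant and consist of at most $m$ free $C_n$-orbits. They are lower semicontinuous because $z_i\neq0$ is an open condition and $u\mapsto u^n$ is an open map. So $\Delta(m)\le m$.

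For the lower bound, restrict an optimal continuous SBS to the unit sphere and let $Y$ be the union of its sets. Theorem 4.3 applies with $\nu=n$ and $k=\Delta(m)$. By (1), $m<kp/(p-1)$, which is the stated bound. If $p\ge m$, it gives $k>m-1$. ∎

### D.6 Proof of Corollary 5.3

The quotient $G/S$ is compact, so its closed subset $N/S$ is compact as well.

Since $S$ is discrete and normal in $N$, the connected group $N^\circ$ centralizes $S$. An isometry commuting with a full lattice of translations is itself a translation. Translation by $a$ commutes with $x\mapsto Ax+b$ exactly when $Aa=a$. So every element of $N^\circ$ is a translation by a polar vector.

Conversely, these translations form a connected group that centralizes $S$, so they lie in $N^\circ$. Hence $S\cap N^\circ$ is the group of translations in $S$ by polar vectors. Now apply Lemma D.3 and Theorem 4.2. ∎

## E Classification of partial symmetry breaking cases for $O(3)$

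Here we prove Theorem 5.1. Write $\hat N=N_{O(3)}(S)$. We use the standard list of closed subgroups of $O(3)$ and their normalizers (Koch and Fischer, 2006). Below, $n$ is finite and $n\ge2$ unless stated otherwise.

| $\hat N$ | $S$ |
|---|---|
| $O(3)$ | $\mathbf 1,\ C_i,\ SO(3),\ O(3)$ |
| $D_{\infty h}$ | $C_s,\ C_n,\ S_{2n},\ C_{nh},\ C_\infty,\ C_{\infty h},\ C_{\infty v},\ D_\infty,\ D_{\infty h}$ |
| $D_{(2n)h}$ | $C_{nv},\ D_{nd}$; also $D_n,\ D_{nh}$ for $n\ge3$ |
| $O_h$ | $D_2,\ D_{2h},\ T,\ T_d,\ T_h,\ O,\ O_h$ |
| $I_h$ | $I,\ I_h$ |

Let $\sigma_h$ be the reflection in the plane perpendicular to the main axis, and let $\sigma_v$ be a reflection in a plane containing that axis. The element $\sigma_h$ is central in $D_{\infty h}$.

To prove $\delta=1$, it suffices to find a complement $Q$ of $S$ in $N$ that normalizes $K$. The subgroup $H=KQ$ then satisfies $H\cap S=K$ and $SH=N$. By Proposition 3.1, an object with stabilizer $H$ in $N$ generates an ideal SBS.

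### E.1 Direct factors

Suppose $\hat N=S\times Q$. Then $Q$ centralizes $K$, so $N=\hat N$ and $Q$ is as required. This covers the following groups.

| $S$ | $Q$ |
|---|---|
| $O_h,\ I_h,\ D_{\infty h},\ O(3)$ | $\mathbf 1$ |
| $T_d,\ O,\ I,\ SO(3)$ | $C_i$ |
| $D_{nd},\ C_{\infty v},\ D_\infty$ | $\langle\sigma_h\rangle$ |
| $C_s$ | $C_{\infty v}$ |
| $C_i$ | $SO(3)$ |
| $\mathbf 1$ | $O(3)$ |

### E.2 Abelian groups with a complement

Suppose $S$ is abelian and has a complement $\hat Q$ in $\hat N$. Then $\mathrm{Cl}_S(K)=\{K\}$, so $N$ normalizes $K$. Since $S\le N$, the group $Q=\hat Q\cap N$ is a complement of $S$ in $N$.

View $O_h$ as the group of signed permutation matrices and $D_{2h}$ as its diagonal subgroup. For $D_{2h}$, take $\hat Q$ to be the permutation matrices. For $D_2$, take these together with their negatives. For $C_{\infty h}$ take $\langle\sigma_v\rangle$, and for $C_\infty$ take $\langle\sigma_v,\sigma_h\rangle$.

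### E.3 Subgroups of index two

In the following cases $\hat N=M\times Z$, where $Z$ is central and $[M:S]=2$.

| $S$ | $M$ | $Z$ |
|---|---|---|
| $C_{nv}$ | $C_{(2n)v}$ | $\langle\sigma_h\rangle$ |
| $D_n$, $n\ge3$ | $D_{2n}$ | $\langle\sigma_h\rangle$ |
| $D_{nh}$, $n\ge3$ | $D_{(2n)h}$ | $\mathbf 1$ |
| $T$ | $O$ | $C_i$ |
| $T_h$ | $O_h$ | $\mathbf 1$ |

Thus $N$ is either $S\times Z$ or $M\times Z$. In the first case, take $Q=Z$. In the second case, some $g\in M\setminus S$ normalizes $K$, because $N=S\cdot N_N(K)$. We show that some involution $u\in M\setminus S$ also normalizes $K$. We can then take $Q=\langle u\rangle\times Z$.

*Axial groups.* Every element of $D_{\infty h}\setminus C_{\infty h}$ is an involution and acts on $C_{\infty h}$ by inverting its elements.

If $K$ contains an element $k\notin C_{\infty h}$, let $u$ be whichever of $g$ and $gk$ lies outside $C_{\infty h}$. If instead $K\le C_{\infty h}$, choose $s\in S\setminus C_{\infty h}$ and let $u$ be whichever of $g$ and $gs$ lies outside $C_{\infty h}$. In both cases $u$ is an involution in $M\setminus S$ that normalizes $K$.

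*Cubic groups.* Write $O_h=O\times C_i$ and identify $O$ with the permutations of four letters. Then $T$ is the alternating group, $D_2$ is the normal Klein four-group, and $g$ projects to an odd permutation. Every element projecting to a transposition is an involution. So we may assume that $g$ projects to a 4-cycle.

A 4-cycle normalizes no subgroup of order 3. The projection of $K$ to $T$ is therefore either all of $T$ or a subgroup of $D_2$.

In the first case, $K$ is $T$ or $T_h$, because $T$ has no subgroup of index 2. Then $K$ is normal in $O_h$, and any transposition in $O$ serves as $u$.

In the second case, $K\le D_2\times C_i$, so $D_2$ centralizes $K$. The coset $gD_2\subseteq M\setminus S$ contains an element projecting to a transposition, and this element serves as $u$.

### E.4 The groups $C_n$, $S_{2n}$ and $C_{nh}$

These groups lie in $C_{\infty h}$, every subgroup of which is normal in $D_{\infty h}$. So $N=D_{\infty h}$ and $N^\circ=C_\infty$. Hence $S\cap N^\circ=C_n$, the rotation subgroup of $S$.

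Suppose $C_n\le K$. Since $[S:C_n]\le2$, either $K=S$ or $K=C_n$. Take $H=N$ in the first case and $H=D_\infty$ in the second when $S\ne C_n$. Then $H\cap S=K$ and $SH=N$, so $\delta=1$.

If $C_n\not\le K$, then $\delta$ is infinite by Lemma D.3, and $\Delta(m)=\Theta(m)$ by Theorem 4.2(c). This completes the list. ∎
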